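# Two particles on Schrödinger's bridge: A short proof for stochastic flows with spatio-temporal marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schrödinger asked for the most likely evolution of diffusing particles whose observed distributions disagree with a prior law. Eldesoukey, Movilla Miangolarra and Georgiou posed this question for particles that may be killed, when the initial density and the space-time density of killing are prescribed. Their main theorem says that a Schrödinger system has an essentially unique solution, and that this solution gives the drift, killing rate and marginals of the optimal process. We give a short and complete proof. As in their work, the prior is uniformly elliptic, with bounded regular coefficients and a positive killing rate. The data need only admit a law of finite relative entropy, so the equations are understood in the weak sense. Existence follows from Jensen's inequality for two independent particles, uniqueness from one integral identity, and the feedback law from Girsanov's theorem and the product rule.

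## I. Introduction

In 1931, Schrödinger [1] considered a cloud of independent particles that is found in an unexpected configuration, and asked how it most likely got there. He concluded that the posterior law is the prior multiplied by two factors, one for each observation. The equations for these factors, now called the *Schrödinger system*, were solved by Fortet [2] and Beurling [3]. Föllmer [4] and Dai Pra [5] later described the posterior as a diffusion with a controlled drift.

Eldesoukey, Movilla Miangolarra and Georgiou [6] extended this picture to killed diffusions with spatio-temporal data. Their proof disintegrates the laws into two families of pinned bridges, applies first-order conditions to a Lagrangian, and computes marginals from the bridges. It takes for granted that the multipliers exist and that the resulting functions can be differentiated. Zlotchevski and Chen [7] recover the result from a theory of regime-switching bridges. They quote the product form from the general theory, and derive the dynamics assuming that one factor is integrable and the other bounded.

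The product form is the main difficulty. The known routes to it include fixed-point arguments [2], [3] and closedness of spaces of sums of functions [8], [9]. The short proofs in [10], [11] rest on monotonicity principles from optimal transport.

The purpose of the present work is to prove the main theorem of [6] without this machinery. We take two independent optimal particles, keep their two starting points and their two outcomes, and forget which belongs to which. This preserves the constraints and cannot increase the entropy. By optimality it changes nothing, and the product form follows. We use no pinned bridges, no duality, and no regularity theory for the unknown functions. Apart from standard stochastic calculus, we quote only the existence of an entropy minimizer and the basic properties of the prior's transition density.

Several ingredients have precedents. The exchange identity (7) below is the two-point case of the *cyclical invariance* of Bernton, Ghosal and Nutz [12], who also pass from it to a product by freezing a point. Conditioning on unordered samples appears in the discrete bridges of [13], [14], which are studied as the number of particles grows. We are not aware of its earlier use, with two particles, to prove the product form. Our uniqueness argument is a variant of the usual truncation argument [10, Cor. 4.3]. The treatment of the drift follows ideas of Föllmer [4] and Léonard [15], [16] on Doob transforms of finite entropy.

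Section II states the problem and Section III proves the theorem. Section IV shows by example why the equations must be read weakly, and why the normalization in [6] requires that some particles survive.

## II. Problem Description and Notation

The formulation is that of [6], which builds on the unbalanced bridges of [17]. Particles start from a density $R_0$ on $\mathcal X=\mathbb R^n$, move according to

$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad t\in[0,1],\tag{1}$$

and are killed at rate $V(t,X_t)>0$. As in [6], $b$ and $\sigma$ are uniformly Lipschitz, $a=\sigma\sigma'$ is uniformly positive definite, and $a,b,V$ are bounded and $\mathcal C^{1,2}$.

Let $T$ be the killing time, with $T=\infty$ for a survivor. The path is frozen from time $T$ on. We write $\mathbf R$ for the law of the killed path, and $\mathbf R_{s,x}$ for that of a particle alive at $x$ at time $s$. We realize $\mathbf R$ on a space that also carries $W$, with $(\mathcal F_t)$ the usual filtration generated by $X_0$, $W$ and $1_{\{T\le t\}}$. Laws $\mathbf P\ll\mathbf R$ are carried to this space by their densities.

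Let $r(s,x,t,z)$ be the transition density of living particles, and set

$$L=\partial_t+b\cdot\nabla+\tfrac12\sum_{i,j}a_{ij}\partial_i\partial_j,\qquad \mathcal A=L-V,$$

$$Gh(s,x)=\int_s^1\!\!\int_{\mathcal X} r(s,x,t,z)\,h(t,z)\,dz\,dt .$$

Test functions are elements of $\mathcal C_c^\infty((0,1)\times\mathcal X)$. We use the classical facts [18] that $r$ is positive and continuous for $s<t$, and that it is a fundamental solution of the backward equation. The latter means that $\iint_{s<t} r(s,x,t,z)\,\mathcal A^*\zeta(s,x)\,dx\,ds=-\zeta(t,z)$ for test functions $\zeta$, where $\mathcal A^*$ is the formal adjoint. By Fubini's theorem,

$$\mathcal A\,Gh=-h\quad\text{in distributions, if $h$ and $G|h|$ are locally integrable.}\tag{2}$$

**Problem 1.** Let $\rho_0$ be a probability density on $\mathcal X$, and let $Q_t(z)\ge0$ satisfy $m:=1-\iint Q\ge0$. Call $\mathbf P\ll\mathbf R$ *admissible* if, under $\mathbf P$, $X_0$ has density $\rho_0$ and $(T,X_T)$ has density $Q$ on $\{T\le1\}$. Find the admissible law $\mathbf P^\star$ that minimizes

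$$\mathbb D(\mathbf P\parallel\mathbf R)=\int\log\frac{d\mathbf P}{d\mathbf R}\,d\mathbf P .$$

Here $Q$ is a density in both time and space, as in the Schrödinger system of [6]. Prescribing the accumulated deposit $\int_0^tQ_s\,ds$ for all $t$ is the same constraint. If all the mass has been killed by some time $t<1$, we end the window at the first such time and rescale it to $[0,1]$. This changes neither the admissible laws nor their entropies.

The problem is *feasible* if some admissible law has finite entropy. In that case $\mathbf P^\star$ exists and is unique. Indeed, the admissible set is convex and closed in total variation, and on any such set containing a law of finite entropy, $\mathbb D(\cdot\parallel\mathbf R)$ has exactly one minimizer [8, Thm. 2.1].

## III. Establishing the Solution

Define the *fate* of a particle to be $Y=(T,X_T)$ if it is killed, and $Y=\dagger$ if it survives. Problem 1 prescribes exactly the laws of $X_0$ and of $Y$, the latter having mass $m$ at $\dagger$. Let $\lambda$ be Lebesgue measure on $(0,1]\times\mathcal X$ plus a unit atom at $\dagger$. Under $\mathbf R_{0,x}$, the fate has the strictly positive $\lambda$-density

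$$k(x,(t,z))=r(0,x,t,z)V(t,z),\qquad k(x,\dagger)=\int r(0,x,1,z)\,dz.\tag{3}$$

**Lemma 1.** *If Problem 1 is feasible, there are finite Borel functions $f,g\ge0$ such that*

$$d\mathbf P^\star=f(X_0)\,g(Y)\,d\mathbf R.\tag{4}$$

*Proof.* Let $Z=d\mathbf P^\star/d\mathbf R$. Take two independent particles $\omega,\omega'$, with expectation $\mathbb E$ under $\mathbf R\otimes\mathbf R$, and put $H=Z(\omega)Z(\omega')$. Let $\mathcal G$ be the $\sigma$-field of Borel events in $(X_0,Y,X_0',Y')$ that are unchanged by each of the exchanges $X_0\leftrightarrow X_0'$ and $Y\leftrightarrow Y'$. Then

$$\bar H:=\mathbb E[H\mid\mathcal G]=F(X_0,Y,X_0',Y'),\tag{5}$$

with $F$ invariant under both exchanges.

The law $\bar H\,(\mathbf R\otimes\mathbf R)$ is symmetric in the two particles, so its two marginals are the same law $\bar{\mathbf P}$. The counts $1_C(X_0)+1_C(X_0')$ and $1_D(Y)+1_D(Y')$ are $\mathcal G$-measurable for all Borel sets $C,D$. They therefore have the same means under the weights $\bar H$ and $H$, which shows that $\bar{\mathbf P}$ is admissible. Hence

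$$2\,\mathbb D(\mathbf P^\star\parallel\mathbf R)\le2\,\mathbb D(\bar{\mathbf P}\parallel\mathbf R)\le\mathbb E[\bar H\log\bar H]\le\mathbb E[H\log H]=2\,\mathbb D(\mathbf P^\star\parallel\mathbf R).\tag{6}$$

The three inequalities are optimality, superadditivity of entropy relative to a product measure, and Jensen's inequality. The two ends are equal and finite, so strict convexity gives $H=\bar H$ almost surely.

Integrating out $\omega'$ in (5) shows that $Z=\ell(X_0,Y)$ for a finite Borel function $\ell\geq 0$. Since $k>0$, we have $\ell(x,y)\ell(x',y')=F(x,y,x',y')$ almost everywhere for the product measure $(R_0\,dx\otimes\lambda)^{\otimes2}$. The exchange $y\leftrightarrow y'$ preserves both this measure and $F$, so

$$\ell(x,y)\,\ell(x',y')=\ell(x,y')\,\ell(x',y)\quad\text{a.e.}\tag{7}$$

By Fubini's theorem, we can fix $(x',y')$ with $\ell(x',y')>0$ such that (7) holds for almost every $(x,y)$. Take $f=\ell(\cdot,y')/\ell(x',y')$ and $g=\ell(x',\cdot)$. ∎

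The Schrödinger system of [6], in its integral form (FS1)–(FS3), is

$$\varphi(0,x)\,\hat\varphi(0,x)=\rho_0(x),\tag{8a}$$

$$\varphi(s,x)=c\int r(s,x,1,z)\,dz+G(V\Lambda)(s,x),\tag{8b}$$

$$\Lambda(t,z)\,\hat\Lambda(t,z)=Q_t(z),\tag{8c}$$

$$\hat\varphi(t,z)=\int\hat\varphi(0,x)\,r(0,x,t,z)\,dx,\tag{8d}$$

$$\hat\Lambda=V\hat\varphi.\tag{8e}$$

A solution is specified by finite nonnegative functions $\hat\varphi(0,\cdot)$ and $\Lambda$, and by the constant terminal value $c=\varphi(1,\cdot)\ge0$. Equations (8a) and (8c) hold almost everywhere, with $0\cdot\infty=0$. In [6], $c=1$; we leave $c$ free because the scaling in the uniqueness statement there changes it. The differential forms of (8b) and (8d) are the backward and forward equations

$$\mathcal A\varphi=-V\Lambda,\qquad \mathcal A^*\hat\varphi=0.\tag{9}$$

We can now state Theorem 1 of [6].

**Theorem 1.** *In the setting of Section II, suppose that Problem 1 is feasible.*

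*i) The system (8) has a solution, unique up to null sets and the scaling $(\kappa\varphi,\kappa^{-1}\hat\varphi,\kappa\Lambda,\kappa^{-1}\hat\Lambda)$, $\kappa>0$. It satisfies (9) in distributions. If $m>0$, it can be normalized by $\varphi(1,\cdot)=1$. If $m=0$, then $\varphi(1,\cdot)=0$.*

*ii) The function $\log\varphi$ has a weak spatial gradient on $(0,1)\times\mathcal X$. Put $u=\sigma'\nabla\log\varphi$ and $\alpha=\Lambda/\varphi$. Under $\mathbf P^\star$, the particle is a Markov process that obeys*

$$dX_t=(b+\sigma u)(t,X_t)\,dt+\sigma(t,X_t)\,dW^\star_t,\qquad t<T,\tag{10}$$

*for a Wiener process $W^\star$. It is killed at rate $\alpha V$, in that $1_{\{T\le t\}}-\int_0^{t\wedge T}\alpha V(s,X_s)\,ds$ is a martingale.*

*iii) The density of living particles under $\mathbf P^\star$ is $P_t=\varphi(t,\cdot)\hat\varphi(t,\cdot)$, and in distributions*

$$\partial_tP_t=-\nabla\cdot\big((b+\sigma u)P_t\big)+\tfrac12\sum_{i,j}\partial_i\partial_j(a_{ij}P_t)-\alpha VP_t.\tag{11}$$

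*Proof.* **The system.** Combine $\Lambda$ and $c$ into one function $g$ of the fate, with $g(t,z)=\Lambda(t,z)$ and $g(\dagger)=c$. Then (8b) says that $\varphi(s,x)=\mathbb E_{\mathbf R_{s,x}}\,g(Y)$. Equations (8a) and (8c) say that

$$\pi(x,y)=\hat\varphi(0,x)\,k(x,y)\,g(y)$$

has the marginals prescribed for $X_0$ and $Y$; the mass at $\dagger$ is then $m$ because the total mass is one. Lemma 1 therefore gives a solution, with $\hat\varphi(0,\cdot)=fR_0$. Also, $c>0$ if and only if $m>0$.

Consider two solutions, indexed by $i=1,2$. Since $k>0$, up to null sets $\hat\varphi_i(0,\cdot)$ and $g_i$ vanish exactly where the corresponding prescribed marginals do. Elsewhere, put $p=\hat\varphi_2(0,\cdot)/\hat\varphi_1(0,\cdot)$ and $q=g_1/g_2$, so that $\pi_2=(p/q)\pi_1$. As $\pi_1$ and $\pi_2$ have the same marginals,

$$0=\iint\big(\arctan p(x)-\arctan q(y)\big)\Big(\frac{p(x)}{q(y)}-1\Big)\,\pi_1(x,y)\,dx\,\lambda(dy).$$

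The product of the two brackets is positive unless $p(x)=q(y)$. Thus $p$ and $q$ equal one and the same constant almost everywhere, which proves uniqueness.

Both $\varphi$ and $\hat\varphi$ are positive on $(0,1)\times\mathcal X$. For $\varphi$, this is because the data leave some mass alive at every time before $1$. Both are lower semicontinuous by Fatou's lemma, and hence bounded away from zero on compact sets. The Chapman–Kolmogorov equation gives

$$\int\varphi\hat\varphi\,(s,x)\,dx\le1,\qquad \int\hat\varphi\,G|h|\,(s,x)\,dx\le\iint\hat\varphi\,|h|.$$

So $\varphi$ and $\hat\varphi$ are locally integrable, and

$$\text{(2) applies to every $h$ with }\iint\hat\varphi\,|h|<\infty.\tag{12}$$

This includes $h=V\Lambda$, for which $\hat\varphi h=Q$. The survival probability in (8b) is $1-GV$, so $\varphi=c-c\,GV+G(V\Lambda)$, and (2) gives $\mathcal A\varphi=-V\Lambda$. For a test function $\psi$, Dynkin's formula gives $G(\mathcal A\psi)(0,\cdot)=-\psi(0,\cdot)=0$. Integrating against $\hat\varphi(0,\cdot)$ gives $\mathcal A^*\hat\varphi=0$. This proves i).

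**Marginals and killing rate.** Write $\mathbb E^\star$ for expectation under $\mathbf P^\star$. By (4) and the Markov property of the prior, the density of $\mathbf P^\star$ on $\mathcal F_s$ equals $f(X_0)\varphi(s,X_s)$ on $\{T>s\}$. Hence $P_s=\varphi\hat\varphi$. By Bayes' rule, on $\{T>s\}$ the future given $\mathcal F_s$ has the law $g(Y)\,\mathbf R_{s,X_s}/\varphi(s,X_s)$. So $\mathbf P^\star$ is Markov, and on $\{T>s\}$, for Borel $\psi\ge0$,

$$\mathbb E^\star\Big[\int_s^{T\wedge1}\psi(t,X_t)\,dt\,\Big|\,\mathcal F_s\Big]=\frac{G(\varphi\psi)}{\varphi}(s,X_s),\tag{13a}$$

$$\mathbb E^\star\big[\psi(T,X_T)1_{\{T\le1\}}\,\big|\,\mathcal F_s\big]=\frac{G(V\Lambda\psi)}{\varphi}(s,X_s).\tag{13b}$$

Taking $\psi=\alpha V$ in (13a) and $\psi=1$ in (13b) gives equal right-hand sides. This is the martingale property asserted in ii).

**The drift.** Girsanov's theorem [19, Ch. III], [20] states that, since $\mathbf P^\star\ll\mathbf R$, there is a predictable process $\beta$ for which $W^\star=W-\int_0^\cdot\beta\,dt$ is a Wiener process under $\mathbf P^\star$. Moreover,

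$$\mathbb E^\star\int_0^1|\beta_t|^2\,dt\le2\,\mathbb D(\mathbf P^\star\parallel\mathbf R)<\infty.$$

(To see this bound, stop when $\int|\beta|^2dt$ reaches a given level, and apply $\mathbb E^\star\xi\le\mathbb D(\mathbf P^\star\parallel\mathbf R)+\log\mathbb E_{\mathbf R}e^\xi$ to $\xi=\int\beta\cdot dW-\frac12\int|\beta|^2dt$.) Thus $X$ has the integrable drift $B_t=(b+\sigma\beta_t)1_{\{t<T\}}$. Extending $B$ by zero and $X$ by a constant after time $1$, we have

$$\frac1\varepsilon\,\mathbb E^\star[X_{t+\varepsilon}-X_t\mid\mathcal F_t]=\mathbb E^\star\Big[\frac1\varepsilon\int_t^{t+\varepsilon}B_\tau\,d\tau\,\Big|\,\mathcal F_t\Big]\longrightarrow B_t\quad\text{in }L^1(dt\otimes\mathbf P^\star)$$

as $\varepsilon\downarrow0$. By the Markov property, the left side is $1_{\{t<T\}}$ times a Borel function of $(t,X_t)$. Such processes form a closed subspace of $L^1$. Therefore $B_t=(b+v)(t,X_t)1_{\{t<T\}}$ for a Borel vector field $v$ with $\iint P|v|<\infty$.

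It remains to identify $v$. For a test function $\psi$, Itô's formula shows that on $\{T>s\}$,

$$\psi(T,X_T)1_{\{T\le1\}}-\psi(s,X_s)-\int_s^{T\wedge1}(L\psi+v\cdot\nabla\psi)(t,X_t)\,dt\tag{14}$$

has conditional mean zero given $\mathcal F_s$. Since $P_s>0$, (13) turns this into the almost everywhere identity

$$\varphi\psi=Gh,\qquad h=V\Lambda\psi-\varphi\,(L\psi+v\cdot\nabla\psi).$$

Here $\hat\varphi|h|$ is at most a constant times $Q+P(1+|v|)$, so (12) gives

$$\mathcal A(\varphi\psi)=-V\Lambda\psi+\varphi L\psi+\varphi\,v\cdot\nabla\psi.$$

On the other hand, (9) and the product rule give

$$\mathcal A(\varphi\psi)=-V\Lambda\psi+\varphi L\psi+(a\nabla\varphi)\cdot\nabla\psi.$$

The product rule holds in distributions for any locally integrable $\varphi$, because $a$ and $b$ are $\mathcal C^{1,2}$. Compare the two lines, taking $\psi=x_j$ near a given point. We obtain $a\nabla\varphi=\varphi v$. In particular, $\nabla\varphi=\varphi\,a^{-1}v$ is locally integrable, since $\hat\varphi\,\varphi|v|=P|v|$ is integrable. As $\varphi$ is locally bounded away from zero, the chain rule yields $v=a\nabla\log\varphi=\sigma u$. This proves ii).

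Finally, the mean of (14) at $s=0$ is

$$\iint Q\,\psi-\iint P\,(L\psi+\sigma u\cdot\nabla\psi)=0.$$

Since $Q=V\Lambda\hat\varphi=\alpha VP$, this is (11). ∎

## IV. Example

Let $K=(0,1)\times\{|z|<1\}$ and $c\ge0$. Let $\mathbf P$ have density proportional to $c+1_K(Y)$ with respect to $\mathbf R$, and take its own marginals as the data $\rho_0$ and $Q$. The density is bounded, so the problem is feasible. It is also of product form, so uniqueness in Theorem 1 gives $\mathbf P^\star=\mathbf P$ and, up to scaling,

$$\Lambda=c+1_K,\qquad \varphi(s,x)=c+\mathbf R_{s,x}(Y\in K).$$

Since $\mathcal A\varphi=-V\Lambda$ jumps across $|z|=1$, the function $\varphi$ is not $\mathcal C^{1,2}$. Under the hypotheses of [6], the backward equation therefore need not hold in the classical sense.

When $c=0$, the bridge is the prior conditioned to be killed in $K$. Then $m=0$, and no solution has $\varphi(1,\cdot)=1$. The normalization of [6] must be dropped in this case, and Theorem 1 shows that the other conclusions remain valid.

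## V. Conclusions

Once survival is counted as one more possible fate, the spatio-temporal problem has just two marginals. Its product form follows from the single chain of inequalities (6), and the optimal dynamics follow from Bayes' rule, Girsanov's theorem and the product rule. No smoothness of the data or boundedness of the factors is needed. Lemma 1 uses only that the prior law of $(X_0,Y)$ is equivalent to a product measure, so it applies to the classical bridge as well. Convergence of the Fortet–Sinkhorn iteration, which is a separate statement in [6], is not treated here.
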